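\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{protocol}{Protocol}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ln}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\el}{e_{\mathrm{link}}}
\newcommand{\ed}{e^{\mathrm{dis}}}

\title{Location-Private Formation Control:\\ Optimal Error and the Cost of Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

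\begin{document}
\maketitle

\begin{abstract}
Differentially private messages need not hide an agent in a formation, because its position can be computed from what it receives and from where the other agents are. This paper determines what it costs to hide the positions themselves. We require each closed-loop trajectory to be $(\epsilon,\delta)$-indistinguishable from its $\ell_2$-adjacent trajectories, given everything known to the agents more than $R$ hops away. We consider single integrators with unconstrained inputs, $\epsilon\le 2$, and $\delta<1/2$, and we measure the worst mean-square error on a link. On every connected graph, the optimal error over all schemes, including those with a trusted coordinator, is the variance $\sigma^2$ of the exactly calibrated Gaussian mechanism times the value of a semidefinite program. We then identify the graph property behind this value. A distributed protocol has error at most $2\sigma^2\mu_{\lfloor R/2\rfloor}$, where $\mu_r$ is a version of algebraic connectivity for balls of radius $r$. For any fixed $\theta\in(0,1)$ and bounded degree, no scheme has error below $2(1-\theta)\sigma^2\mu_r$ with $r=O(R^2)$. This gives the exact limiting error of every bounded-degree family of networks as $R\to\infty$, and the limit is zero if and only if the family is hereditarily hyperfinite. Planar networks of diameter above $R$ have optimal error $\Theta(\sigma^2/R^2)$, while expanders have a positive error floor.
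\end{abstract}

\section{Introduction}
Vehicles and robots that move in formation exchange information about where they are. Location is often exactly what their users want to keep secret. A designer therefore needs to know how accurate a formation can be when its members stay hidden, and which networks make this easiest.

Differential privacy \cite{dwork} was extended to trajectories in \cite{leny}, and Hawkins and Hale applied it to formation control \cite{hh20,hh22}. Their agents add Gaussian noise to the states they transmit. They bound the steady-state error of the resulting protocol in terms of the privacy parameters and the algebraic connectivity $\lambda_2$, and conclude that better-connected networks can afford stronger privacy. Their impossibility result says when this upper bound fails to certify a required accuracy. It does not limit other protocols. Related work protects initial states in consensus \cite{nozari}, formation references \cite{ma}, and transmitted trajectories in dynamic games \cite{chiu}.

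The guarantee in \cite{hh20} treats an agent's trajectory as a free input to a mechanism. In closed loop, that trajectory is determined by the messages the agent receives. We observe that an eavesdropper on those messages recovers the agent's state with geometrically vanishing error, for all privacy parameters. Protecting the messages is not enough either, since an accurate formation reveals each agent's position to its neighbors. One can still hope to hide an agent from distant parts of the network by letting the formation bend. We ask how much bending is needed.

We answer this question for single integrators with unconstrained inputs, over a range of parameters that includes all $\epsilon\le2$ and $\delta<1/2$. Each agent must be hidden from the coalition of all agents more than $R$ hops away, and performance is the worst mean-square error on a link. Let $\sigma^2$ be the variance of the exactly calibrated Gaussian mechanism. On every connected graph, we show that the optimal error over all schemes is $\sigma^2$ times the value of a semidefinite program. Schemes may be nonlinear, have memory, and use a trusted coordinator. If instead an eavesdropper hears every link and there is no coordinator or prior shared secret, the optimum is $2\sigma^2$ whatever the topology.

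Our main result bounds the optimal error $e_R^*$ by a local connectivity $\mu_r$:
\[
2(1-\theta)\sigma^2\mu_{r}(\G)\ \le\ e_R^*(\G)\ \le\ 2\sigma^2\mu_{\lfloor R/2\rfloor}(\G),
\]
where $r=O(R^2)$ for bounded degree and fixed $\theta\in(0,1)$. The upper bound comes from a distributed protocol whose coefficients are computed offline from the graph. The constants match and neither radius depends on the number of agents. We thus obtain the exact limiting error of every bounded-degree family of networks as $R\to\infty$, and a necessary and sufficient condition for it to vanish. Connectivity multiplies the error here, while it divides the error bound in \cite{hh20}. For this notion of privacy, lines and planar networks are good topologies and expanders are bad ones. To our knowledge, no earlier work characterizes the networks on which accurate formations and hidden locations are compatible.

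Several ingredients have precedents. Correlations are known to weaken differential privacy \cite{kifer}, including those caused by dynamics \cite{ren}. Our privacy requirement is a trajectory version of identifiability \cite{wyz}, and is related to current-state privacy \cite{kp17} and to calibration by an adversary's estimation error \cite{yazdani}. Trust that depends on graph distance appears in \cite{kp18,ghazi}, for data given in advance. Lemma~\ref{lem:mse} adapts the high-dimensional optimality of Gaussian noise \cite{wei}, and the program in Theorem~\ref{thm:sdp} resembles those used to shape Gaussian mechanisms \cite{nt}. The vanishing of $\mu_r$ is a form of Yu's property~A \cite{yu}, whose equivalence with hereditary hyperfiniteness is known \cite{sako,elek}. Our main lower bound turns the ghost operators of Roe and Willett \cite{rw} into a local estimation attack with a sharp constant.

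Section II reviews graphs and privacy, and Section III formulates the problem. Section IV proves the main results. Section V derives design guidelines, Section VI treats privacy that grows with distance, and Section VII concludes.

\section{Background and Preliminaries}
This section introduces local connectivity and recalls the Gaussian mechanism.

\subsection{Graph Theory Background}
Let $\G=(V,E)$ be a connected, undirected, simple graph on $N\ge2$ nodes. We write $N(i)$ for the neighbors of $i$, $\dist$ for hop distance, $B(j,r)=\{i:\dist(i,j)\le r\}$, and $N_r=\max_j|B(j,r)|$. Positive edge weights $w$ define degrees $d_i=\sum_{j\in N(i)}w_{ij}$, the degree matrix $D$, the Laplacian $L$, and the normalized Laplacian $\Ln=D^{-1/2}LD^{-1/2}$, whose spectrum lies in $[0,2]$. We set $\pi_i=d_i/\sum_jd_j$.

\begin{definition}[Local Connectivity]
For an integer $r\ge0$, let
\[
\mu_r(w)=\min_{c\in V}\ \min_{\substack{\psi\ne0\\ \operatorname{supp}\psi\subseteq B(c,r)}}\frac{\psi^TL\psi}{\psi^TD\psi},
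\qquad \mu_r(\G)=\sup_{w>0}\mu_r(w).
\]
We call $\mu_r(\G)$ the local connectivity of $\G$ at radius $r$.\hfill$\triangle$
\end{definition}

Thus $\mu_r(w)$ is the least eigenvalue of any principal submatrix of $\Ln$ indexed by a ball of radius $r$. We have $\mu_0=1$, $\mu_r$ is nonincreasing in $r$, and $\mu_r=0$ once a ball covers $V$. The next lemma gives a dual description, in the spirit of the duality for reweighted $\lambda_2$ in \cite{sun}.

\begin{lemma}\label{lem:dual}
\begin{enumerate}[(a)]
\item There are functions $\phi_c\ge0$, $c\in V$, with $\phi_c$ supported in $B(c,r)$, such that $\sum_c\phi_c(i)^2=1$ at every node and $\sum_c(\phi_c(i)-\phi_c(j))^2\le2\mu_r(\G)$ on every edge.
\item Suppose finitely many functions $\psi_a$, each supported in a ball of radius $r$, satisfy $\sum_a\psi_a(i)^2\ge1$ at every node and $\sum_a(\psi_a(i)-\psi_a(j))^2\le2\mu$ on every edge. Then $\mu_r(\G)\le\mu$.
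\end{enumerate}
\end{lemma}
\begin{proof}
For (b), every $w$ gives $\sum_a\psi_a^TL\psi_a\le\mu\sum_id_i\le\mu\sum_a\psi_a^TD\psi_a$, so some $\psi_a$ has quotient at most $\mu$.

For (a), write $\mu=\mu_r(\G)$. If $\mu=1$, use indicators of single nodes. Otherwise, consider the simplex of arrays $y_{ci}\ge0$ that have total sum one and vanish when $\dist(c,i)>r$. For each edge define the continuous concave function
\[
F_{ij}(y)=\sum_c\Big(2\sqrt{y_{ci}y_{cj}}-(1-\mu)(y_{ci}+y_{cj})\Big).
\]
Given $w>0$, take $c$ and $\psi$ attaining $\mu_r(w)$. We may assume $\psi\ge0$ and $\|\psi\|_2=1$. The array whose only nonzero row is $y_{ci}=\psi(i)^2$ has $\sum_Ew_{ij}F_{ij}(y)\ge0$. By continuity, $\max_y\sum_Ew_{ij}F_{ij}(y)\ge0$ for all $w\ge0$. The minimax theorem now gives one $y$ with $F_{ij}(y)\ge0$ on every edge.

Let $n_i=(\sum_cy_{ci})^{1/2}$. If $n_i=0$, then $F_{ij}(y)\ge0$ forces $n_j=0$ for all $j\in N(i)$, and connectedness gives $y=0$. Hence all $n_i$ are positive. Setting $\phi_c(i)=\sqrt{y_{ci}}/n_i$ gives
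$\sum_c\phi_c(i)\phi_c(j)\ge(1-\mu)(n_i^2+n_j^2)/(2n_in_j)\ge1-\mu$ on every edge, which proves (a).
\end{proof}

In particular, $1-\mu_r(\G)$ is the maximum of $\min_{(i,j)\in E}\sum_c\sqrt{y_{ci}y_{cj}}$ over probability vectors $y_{\cdot i}$ supported in $B(i,r)$. This second-order cone program computes both $\mu_r(\G)$ and the $\phi_c$.

\subsection{Differential Privacy Background}
Fix $b>0$, $\epsilon>0$, and $\delta\in(0,\frac12)$. Two real sequences are \emph{adjacent} if their difference has $\ell_2$-norm at most $b$.

\begin{definition}[Differential Privacy \cite{dwork,leny}]
A randomized map $M$ on real sequences is $(\epsilon,\delta)$-differentially private if $\Prob[M(h)\in S]\le e^\epsilon\Prob[M(h')\in S]+\delta$ for all adjacent $h,h'$ and measurable $S$.\hfill$\triangle$
\end{definition}

Let $Q$ be the standard Gaussian tail function, and define
\[
J(u)=Q\Big(\epsilon\sqrt u-\frac1{2\sqrt u}\Big)-e^\epsilon Q\Big(\epsilon\sqrt u+\frac1{2\sqrt u}\Big),\qquad J(0)=1 .
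\]
This function decreases continuously from $1$ to $0$. Define $\kappa_*>0$ by $J(\kappa_*^2)=\delta$, and set $\sigma=\kappa_*b$.

\begin{lemma}[Gaussian Mechanism \cite{balle}]\label{lem:gauss}
If the $g(k)$ are i.i.d.\ $\mathcal N(0,1)$, then $h\mapsto h+\sigma g$ is $(\epsilon,\delta)$-differentially private.\hfill$\blacksquare$
\end{lemma}

The result in \cite{balle} is for finite vectors. It extends to sequences because the law of the likelihood ratio depends only on $\|h-h'\|_{\ell_2}/\sigma$. The following is assumed throughout.

\begin{assumption}\label{as}
$\kappa_*\ge2/5$.
\end{assumption}

This holds for all $\epsilon\le2$ and $\delta<\frac12$, since $J$ decreases in $\epsilon$ and $J(4/25)=Q(-0.45)-e^2Q(2.05)>0.52$ at $\epsilon=2$. It also holds for any $\epsilon$ once $\delta$ is small enough.

\section{Problem Formulation}
This section describes the admissible controllers, the privacy requirement, and the problem we solve.

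\subsection{Multi-agent Formation Control}
As in \cite{hh20}, we analyze one coordinate. Agent $i$ has dynamics $x_i(k+1)=x_i(k)+u_i(k)$ and knows its own state. The desired offsets are $\Delta_{ij}=q_j-q_i$ for a public $q\in\mathbb R^N$, and we let $\bar x=x-q$. The trajectory of agent $i$ is $x_i=(x_i(k))_{k\ge1}$.

A \emph{scheme} is any joint law for the trajectories and for the information $I_i$ that each agent $i$ holds over the whole run. We require only that $x_i$ be a function of $I_i$ and that states have finite second moments. This allows a trusted coordinator.

A \emph{distributed protocol} is a scheme of the following kind. Agent $i$ starts with a random element $U_i$, containing its initial state and its random choices, and the $U_i$ are independent. Messages are sent along edges in a fixed order. Each is a function of its sender's $U_i$ and the messages the sender has already received. The information $I_i$ consists of $U_i$ and all messages on the edges at $i$.

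The objective in \cite{hh20} is to keep the offset $\Delta_{ij}$ on each link, so we measure
\[
\el=\max_{(i,j)\in E}\ \limsup_{k\to\infty}\E\big[(x_j(k)-x_i(k)-\Delta_{ij})^2\big].
\]
We also treat the error about the centroid that is bounded in \cite{hh20},
\[
e_{ss}=\limsup_{k\to\infty}\frac1N\sum_i\E\Big[\Big(\bar x_i(k)-\frac1N\sum_j\bar x_j(k)\Big)^2\Big].
\]

\subsection{Private Messages and Private Locations}
In \cite{hh20}, agent $j$ transmits $m_j(k)=\bar x_j(k)+v_j(k)$ with Gaussian $v_j(k)$, and
\begin{equation}\label{eq:hh}
\bar x_i(k+1)=(1-\gamma d_i)\bar x_i(k)+\gamma\sum_{j\in N(i)}w_{ij}m_j(k),\qquad 0<\gamma d_i<1.
\end{equation}

\begin{proposition}\label{prop:leak}
Under \eqref{eq:hh}, an eavesdropper who knows the gains and hears the messages sent to agent $i$ can estimate $\bar x_i(k)$ with error $(1-\gamma d_i)^k\bar x_i(0)$, whatever the noise variances are.
\end{proposition}
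\begin{proof}
The eavesdropper runs \eqref{eq:hh} from zero. Subtract the two recursions.
\end{proof}

This does not contradict \cite{hh20}, whose guarantee concerns the map from a trajectory to its noisy copy. It shows that hiding a location requires a condition on the closed loop.

\begin{definition}[Location Privacy]\label{def:hide}
Agent $j$ is \emph{hidden} from a random element $W$ if the map $h\mapsto(W,\,x_j+h)$ is $(\epsilon,\delta)$-differentially private. For an integer $R\ge0$, a scheme is \emph{$R$-private} if every agent $j$ is hidden from $(I_i)_{i\notin B(j,R)}$.\hfill$\triangle$
\end{definition}

In words, an adversary who knows $W$ and is shown a trajectory can hardly tell whether it is the true one or an adjacent one. In an $R$-private protocol, this adversary may control every agent outside $B(j,R)$, without altering its behavior, and hear every link that has an endpoint there.

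\begin{problem}
Let $e_R^*(\G)$ be the infimum of $\el$ over $R$-private schemes, and let $\ed_R(\G)$ be the infimum over $R$-private distributed protocols.
\begin{enumerate}[i.]
\item Determine how these errors depend on $\epsilon$, $\delta$, $b$, and $\G$.
\item Characterize the networks on which they can be made arbitrarily small with a radius $R$ that does not depend on $N$.\hfill$\triangle$
\end{enumerate}
\end{problem}

\section{Location-Private Formation Control}
We first convert privacy into a geometric constraint. We then give a protocol and solve the first part of Problem 1.

\subsection{Privacy as a Geometric Constraint}
\begin{lemma}\label{lem:mse}
Suppose agent $j$ is hidden from $W$. For each $T$, let $Y_T\in\mathbb R^T$ be a function of $W$, and let $Z_T=(x_j(1),\dots,x_j(T))-Y_T$. Then $\liminf_{T\to\infty}\frac1T\E\|Z_T\|_2^2\ge\sigma^2$.
\end{lemma}
\begin{proof}
Rescale so that $b=1$, and suppose the lower limit $s$ is finite. Along a subsequence attaining $s$, the variables $\|Z_T\|^2/T$ are tight. Along a further subsequence they converge in law to some $U\ge0$ with $\E U\le s$.

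Let $h$ be uniform on the unit sphere of $\mathbb R^T$ and independent of $Z_T$. Applying Definition~\ref{def:hide} for each value of $h$ and averaging gives, for continuous $f:\mathbb R^2\to[0,1]$,
\[
\E f\Big(\tfrac1T\|Z_T+h\|^2,\ h^T(Z_T+h)\Big)\le e^\epsilon\,\E f\Big(\tfrac1T\|Z_T\|^2,\ h^TZ_T\Big)+\delta .
\]
Given $Z_T$, the variable $h^TZ_T$ has the law of $\|Z_T\|h_1$, and $\sqrt Th_1$ converges in law to $g\sim\mathcal N(0,1)$. The limit of the inequality is therefore
$\E f(U,\sqrt Ug+1)\le e^\epsilon\E f(U,\sqrt Ug)+\delta$, with $g$ independent of $U$. It extends to indicators of Borel sets by approximation in $L^1$ of the sum of the two laws. The set $\{(u,y):y>\frac12+\epsilon u\}$ gives $\E J(U)\le\delta$.

Next, direct differentiation gives
\[
J'(u)=-\frac{u^{-3/2}}{2\sqrt{2\pi}}\exp\Big(-\frac12\Big(\epsilon\sqrt u-\frac1{2\sqrt u}\Big)^2\Big),\qquad
\frac{d}{du}\ln(-J'(u))=\frac{1-12u-4\epsilon^2u^2}{8u^2}.
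\]
So $J$ is concave on $[0,u_0]$ and convex on $[u_0,\infty)$ for some $u_0\le\frac1{12}<\kappa_*^2$. The tangent $\tau(u)=\delta+J'(\kappa_*^2)(u-\kappa_*^2)$ lies below $J$ on $[u_0,\infty)$. By Assumption~\ref{as},
$\tau(0)\le\frac12+\frac{5}{4\sqrt{2\pi}}<1=J(0)$,
so it also lies below $J$ on $[0,u_0]$. Hence $\tau(\E U)\le\delta$, and $s\ge\E U\ge\kappa_*^2$.
\end{proof}

By Proposition~\ref{prop:leak} and Lemma~\ref{lem:mse}, protocol \eqref{eq:hh} hides no agent from its messages.

Let $H_T$ be the Hilbert space of square-integrable random vectors in $\mathbb R^T$, with inner product $\frac1T\E[X^TY]$. Put $X_j=(\bar x_j(1),\dots,\bar x_j(T))\in H_T$. Averaging over time gives
\begin{equation}\label{eq:edge}
\limsup_{T\to\infty}\|X_i-X_j\|^2\le\el\qquad\text{for all }(i,j)\in E.
\end{equation}

\begin{lemma}\label{lem:geo}
Suppose each agent $j$ is hidden from the trajectories of the agents in a set $A_j$. For every $\eta>\sqrt{\el}/\sigma$, there are vectors $a_j,\xi_j$ in a real Hilbert space such that $\|a_i-a_j\|\le\eta$ on every edge and
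\[
\|\xi_j\|\le1,\qquad\langle\xi_j,a_j\rangle=1,\qquad\langle\xi_j,a_i\rangle=0\quad\text{for all }i\in A_j .
\]
In particular, if some $A_j$ contains a node at distance $R+1$ from $j$, then $\el\ge\sigma^2/(R+1)^2$.
\end{lemma}
\begin{proof}
Let $\rho_j$ be the component of $X_j$ orthogonal to the span of $\{X_i:i\in A_j\}$, and let $s_T=\min_j\|\rho_j\|$. Lemma~\ref{lem:mse} gives $\liminf s_T\ge\sigma$. By \eqref{eq:edge}, the vectors $a_j=X_j/s_T$ and $\xi_j=s_T\rho_j/\|\rho_j\|^2$ work for large $T$. The last claim follows from $1=\langle\xi_j,a_j-a_i\rangle\le(R+1)\eta$.
\end{proof}

\begin{remark}
The centroid error cannot be made small in a large network of bounded degree. Suppose $N_R<N$, and let $c_j=X_j-\frac1N\sum_iX_i$. Estimating $X_j$ by the average of the $X_i$ outside $B(j,R)$ leaves the error $c_j+(N-|B(j,R)|)^{-1}\sum_{i\in B(j,R)}c_i$. Its root mean square over $j$ is at most $N/(N-N_R)$ times that of $c_j$. By Lemma~\ref{lem:mse}, every $R$-private scheme has $e_{ss}\ge(1-N_R/N)^2\sigma^2$. Theorem~\ref{thm:public} nearly attains this on every such graph, so the effect of topology appears in $\el$.
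\end{remark}

\subsection{A Distributed Protocol}
The protocol bends the formation by a random field that varies slowly along edges. Each random input to the field is known only near the place where it acts.

\begin{protocol}\label{prot}
Fix $r\ge0$, public functions $\phi_c$ from Lemma~\ref{lem:dual}(a), and $0<\gamma<1/\max_i|N(i)|$. All random draws below are independent of each other and of $x(0)$.
\begin{enumerate}[i.]
\item Agent $i$ sets $z_i(0)=x_i(0)+v_i$ with $v_i\sim\mathcal N(0,\sigma^2)$. Neighbors exchange these virtual states and update
$z_i(k+1)=z_i(k)+\gamma\sum_{j\in N(i)}(z_j(k)-z_i(k)-\Delta_{ij})$.
\item Each agent $c$ draws $g_c(k)\sim\mathcal N(0,1)$ for $k\ge1$. These values are relayed along shortest paths to the agents in $B(c,r)$, and no further.
\item For $k\ge1$, agent $i$ moves to $x_i(k)=z_i(k)+\sigma\sum_c\phi_c(i)g_c(k)$.\hfill$\triangle$
\end{enumerate}
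\end{protocol}

After $r$ start-up rounds, one round of communication per step suffices, since $g_c(k)$ can be sent $r$ steps early. An agent's messages depend on its states only through $x_i(0)+v_i$, so they are also differentially private in the sense of \cite{hh20}.

\begin{lemma}\label{lem:prot}
Protocol~\ref{prot} is $R$-private for all $R\ge2r$, and $\el\le2\sigma^2\mu_r(\G)$.
\end{lemma}
\begin{proof}
The vector $z(k)-q$ reaches consensus in mean square, so Lemma~\ref{lem:dual}(a) gives the error bound. Fix $j$. For $c\in B(j,r)$, the sequence $g_c$ stays within $B(c,r)\subseteq B(j,R)$. Thus $z$ and $(I_i)_{i\notin B(j,R)}$ are functions of $x(0)$, $v$, and $(g_c)_{c\notin B(j,r)}$. Conditionally on these, $x_j-z_j$ is i.i.d.\ $\mathcal N(0,\sigma^2)$, because $\sum_c\phi_c(j)^2=1$. Apply Lemma~\ref{lem:gauss} conditionally and average.
\end{proof}

\subsection{Solving Problem 1}
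We begin with an eavesdropper who hears every link.

\begin{theorem}[Public Links]\label{thm:public}
If a distributed protocol hides every agent from the transcript $W$ of all messages, then $\el\ge2\sigma^2$ and $e_{ss}\ge(1-\frac1N)\sigma^2$. Protocol~\ref{prot} with $r=0$ hides every agent from $W$ and attains both bounds.
\end{theorem}
\begin{proof}
We use the standard fact that public discussion preserves independence; see, e.g., \cite{maurer}. Given the earlier messages, the next message is a function of a single $U_i$, so conditioning on it leaves a product law a product. By induction, the $U_i$ are independent given any initial part of the transcript. By martingale convergence, they are independent given $W$.

The residuals $\rho_i=X_i-\E[X_i\mid W]$ are therefore orthogonal to each other and to all functions of $W$ in $H_T$. Hence $\|\sum_it_iX_i\|^2\ge\sum_it_i^2\|\rho_i\|^2$ for all $t\in\mathbb R^N$, and Lemma~\ref{lem:mse} gives $\liminf\|\rho_i\|^2\ge\sigma^2$. Apply this to $X_i-X_j$ and to $X_i-\frac1N\sum_jX_j$. When $r=0$, the protocol has $x_i=z_i+\sigma g_i$ and transmits only $z$, which gives the last claim.
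\end{proof}

When nearby links and agents are trusted, topology matters. Let $\Lambda_R(\G)$ be the infimum of $\max_{(i,j)\in E}(K_{ii}+K_{jj}-2K_{ij})$ over symmetric matrices $K$ and vectors $f_j\in\mathbb R^N$ with
\begin{equation}\label{eq:sdp}
K\succeq f_jf_j^T,\qquad f_j(j)=1,\qquad\operatorname{supp}f_j\subseteq B(j,R)\qquad\text{for all }j.
\end{equation}
By a Schur complement, this is a semidefinite program.

\begin{theorem}[Exact Optimum]\label{thm:sdp}
For every $\G$ and $R$, $e_R^*(\G)=\sigma^2\Lambda_R(\G)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:geo} with $A_j=V\setminus B(j,R)$. Set $K_{ij}=\langle a_i,a_j\rangle$ and $f_j(i)=\langle\xi_j,a_i\rangle$. For $t\in\mathbb R^N$, we have $(t^Tf_j)^2=\langle\xi_j,\sum_it_ia_i\rangle^2\le t^TKt$. So \eqref{eq:sdp} holds and $\Lambda_R\le\eta^2$, which proves the lower bound.

Conversely, let $K$ be feasible. A coordinator draws i.i.d.\ $Y(k)\sim\mathcal N(0,K)$ and tells agent $i$ only its position $x_i(k)=q_i+\sigma Y_i(k)$. For fixed $j$, we may represent $Y(k)=f_jg(k)+Y'(k)$ with independent $g(k)\sim\mathcal N(0,1)$ and $Y'(k)\sim\mathcal N(0,K-f_jf_j^T)$. Agents outside $B(j,R)$ see only functions of $Y'$, while $x_j=q_j+\sigma Y_j'+\sigma g$. By Lemma~\ref{lem:gauss}, the scheme is $R$-private. Its error is $\sigma^2$ times the objective value of $K$.
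\end{proof}

Theorem~\ref{thm:sdp} uses a coordinator, and it does not say which graphs are good. Our main result addresses both points. Its proof needs a low-pass polynomial filter.

\begin{lemma}\label{lem:poly}
There is an absolute constant $C_0$ such that, for all $\mu,\theta,\alpha\in(0,1]$, some polynomial $p$ of degree at most $C_0\theta^{-2}\mu^{-1/2}\ln(e/\alpha)$ satisfies
\[
|p(u)|\le\alpha\ \text{ on }[\mu,2],\qquad(1-p(u))^2\le\frac{u}{(1-\theta/2)\mu}\ \text{ on }[0,2].
\]
\end{lemma}
\begin{proof}
Let $m=\lceil\mu^{-1/2}\rceil$, so $1\le m^2\mu\le4$. Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and let $A=\mathsf T_m(1+\mu)\le\cosh(m\sqrt{2\mu})<9$. The polynomial
\[
y(u)=\frac{A-\mathsf T_m(1+\mu-u)}{A+1}
\]
maps $[0,2]$ into $[0,1]$, and $y(u)\ge y(\mu)$ on $[\mu,2]$. On $[1,1+\mu]$ we have $m^2\le\mathsf T_m'\le m^2A$. For $0\le u\le(1-\theta/2)\mu$, it follows that $y(u)\le y(\mu)-\theta/20$ and $y(u)\le4u/\mu$.

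Let $n=\lceil6400\,\theta^{-2}\ln(e/\alpha)\rceil$ and
\[
p(u)=\Prob\big[\operatorname{Binomial}(n,y(u))<n(y(\mu)-\theta/40)\big].
\]
This is a polynomial of degree at most $mn$ that maps $[0,2]$ into $[0,1]$. For $u\ge\mu$, Hoeffding's inequality gives $p(u)\le e^{-n\theta^2/800}\le\alpha$. For $u\le(1-\theta/2)\mu$, Chebyshev's inequality gives $1-p(u)\le1600\,y(u)/(n\theta^2)\le u/\mu$, which implies the second claim. For larger $u$, that claim follows from $(1-p)^2\le1$.
\end{proof}

\begin{theorem}[Privacy, Performance, and Connectivity]\label{thm:main}
There is an absolute constant $C$ with the following property. For every $\G$, $R\ge0$, $\theta\in(0,1)$, and integer $r\ge C\theta^{-2}(R+1)\ln(2N_R/\theta)$,
\[
2(1-\theta)\sigma^2\mu_r(\G)\ \le\ e_R^*(\G)\ \le\ \ed_R(\G)\ \le\ 2\sigma^2\mu_{\lfloor R/2\rfloor}(\G).
\]
The lower bound holds even for schemes that hide each agent $j$ only from the trajectories of the agents in $B(j,r)\setminus B(j,R)$.
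\end{theorem}

If every agent has at most $\bar d$ neighbors, then $N_R\le(\bar d+1)^R$. For fixed $\theta$, we may thus take $r=O((R+1)^2\ln(\bar d+1))$. The coalition in the lower bound then has size independent of $N$.

\begin{proof}
The upper bound is Lemma~\ref{lem:prot}. For the lower bound, fix weights $w>0$ and let $\mu=\mu_r(w)$. It suffices to show that $\el\ge2(1-\theta)\sigma^2\mu$. Take $C$ large enough that $r\ge R+1$, and apply Lemma~\ref{lem:geo} with $A_j=B(j,r)\setminus B(j,R)$.

If $\G$ has diameter at most $R$, then $\mu=0$ and we are done. Otherwise $N_R\ge R+1$ and $\el\ge\sigma^2/(R+1)^2$, so we may assume $\mu>1/(2(R+1)^2)$. Since $\mu\le1$, we may also assume $\el<2\sigma^2$ and take $\eta\le2$. Let $p$ come from Lemma~\ref{lem:poly} with $\alpha=\theta/(8(R+1)N_R)$. Its degree is at most $\sqrt2\,C_0\theta^{-2}(R+1)\ln(8eN_R^2/\theta)$, which is at most $r$ for a suitable absolute $C$.

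We will show that the filter $p(\Ln)$ approximately reproduces the formation while placing almost no weight on nearby agents. Define the Hilbert-valued vectors $\mathbf a=(\sqrt{\pi_j}\,a_j)_j$ and $\boldsymbol\xi=(\sqrt{\pi_j}\,\xi_j)_j$, with matrices acting on the index $j$. Then $\|\boldsymbol\xi\|\le1$ and
\begin{equation}\label{eq:split}
1=\langle\boldsymbol\xi,\mathbf a\rangle=\langle\boldsymbol\xi,p(\Ln)\mathbf a\rangle+\langle\boldsymbol\xi,(I-p(\Ln))\mathbf a\rangle .
\end{equation}

Consider the first term. Let $\Ln_B$ be the principal submatrix of $\Ln$ on $B=B(j,r)$. Walks of length at most $r$ from $j$ stay in $B$, so column $j$ of $p(\Ln)$ is column $j$ of $p(\Ln_B)$, extended by zero. The spectrum of $\Ln_B$ lies in $[\mu,2]$. Hence every entry of $p(\Ln)$ has magnitude at most $\alpha$, and $p(\Ln)_{ij}=0$ when $\dist(i,j)>r$. Moreover, $\langle\xi_j,a_i\rangle=0$ when $R<\dist(i,j)\le r$. When $\dist(i,j)\le R$, we have $|\langle\xi_j,a_i\rangle|\le1+R\eta\le2(R+1)$. Therefore
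\[
|\langle\boldsymbol\xi,p(\Ln)\mathbf a\rangle|\le2(R+1)\alpha\sum_{\dist(i,j)\le R}\frac{\pi_i+\pi_j}2\le2(R+1)\alpha N_R=\frac\theta4 .
\]

For the second term, $\langle\mathbf a,\Ln\mathbf a\rangle=\sum_Ew_{ij}\|a_i-a_j\|^2/\sum_id_i\le\eta^2/2$. Diagonalizing $\Ln$ and using Lemma~\ref{lem:poly} gives
\[
\|(I-p(\Ln))\mathbf a\|^2\le\frac{\langle\mathbf a,\Ln\mathbf a\rangle}{(1-\theta/2)\mu}\le\frac{\eta^2}{2(1-\theta/2)\mu}.
\]
Substituting both estimates into \eqref{eq:split} yields $\eta^2\ge2\mu(1-\theta/2)(1-\theta/4)^2\ge2(1-\theta)\mu$. Let $\eta$ decrease to $\sqrt{\el}/\sigma$.
\end{proof}

\section{Network Design Guidelines}
We now solve the second part of Problem 1 and then evaluate specific topologies. A family of graphs is \emph{hereditarily hyperfinite} if for every $\alpha>0$ there is an $s$ such that every $n$-node induced subgraph of a member can be split into components of at most $s$ nodes by deleting at most $\alpha n$ edges.

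\begin{theorem}[Exact Error Floor]\label{thm:floor}
Let $\mathcal F$ be a family of connected graphs in which every node has at most $\bar d$ neighbors, and let $\mu_\infty=\lim_{r\to\infty}\sup_{\G\in\mathcal F}\mu_r(\G)$. Then
\[
\lim_{R\to\infty}\sup_{\G\in\mathcal F}e_R^*(\G)=\lim_{R\to\infty}\sup_{\G\in\mathcal F}\ed_R(\G)=2\kappa_*^2b^2\mu_\infty .
\]
This limit is zero if and only if $\mathcal F$ is hereditarily hyperfinite.
\end{theorem}
\begin{proof}
The radius $r$ in Theorem~\ref{thm:main} can be chosen to depend only on $R$, $\theta$, and $\bar d$. Hence $\sup_{\mathcal F}e_R^*\ge2(1-\theta)\sigma^2\mu_\infty$ for all $R$ and $\theta$. The upper bound in Theorem~\ref{thm:main} gives the formula. The last claim is a form of the graph-theoretic equivalence in \cite{sako,elek}, and we include a proof.

Suppose $\mu_\infty=0$. Take $\phi_c$ from Lemma~\ref{lem:dual}(a) and a nonempty node set $S$. By the Cauchy--Schwarz inequality, $\sum_c|\phi_c(i)^2-\phi_c(j)^2|\le2\sqrt{2\mu_r}$ on every edge. Let $S_{c,t}=\{i\in S:\phi_c(i)^2>t\}$, and let $\partial S_{c,t}$ be its set of edges to the rest of $S$. Then
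\[
\sum_c\int_0^1|S_{c,t}|\,dt=|S|,\qquad\sum_c\int_0^1|\partial S_{c,t}|\,dt\le\bar d\sqrt{2\mu_r}\,|S| .
\]
So some nonempty $S_{c,t}$, of size at most $(\bar d+1)^r$, has $|\partial S_{c,t}|\le\bar d\sqrt{2\mu_r}|S_{c,t}|$. Cut it off and repeat. At most $\bar d\sqrt{2\mu_r}|S|$ edges are deleted, and this is at most $\alpha|S|$ for large $r$, uniformly over $\mathcal F$.

Conversely, suppose $\mathcal F$ is hereditarily hyperfinite. Fix $\G\in\mathcal F$, weights $w$, and an integer $\ell\ge2$, and let $\Sigma=\sum_id_i$. Place node $i$ in class $\lfloor(\log_\ell d_i+t)/\ell\rfloor$, with $t$ uniform on $[0,\ell)$. An edge with $d_i>\ell d_j$ has $w_{ij}\le d_i/\ell$, so all such edges together weigh at most $\bar d\Sigma/\ell$. Any other edge joins different classes with probability at most $1/\ell$. We can thus fix $t$ so that the edges between classes weigh at most $(\bar d+1)\Sigma/\ell$.

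Within a class, the $d_i$ differ by a factor of at most $\ell^\ell$. Splitting each class with $\alpha=\ell^{-\ell-1}$ therefore deletes further weight at most $\Sigma/\ell$. It leaves components of size at most some $s$ that depends only on $\ell$ and $\mathcal F$. Their indicators $\psi$ are supported in balls of radius $s$, and satisfy $\sum\psi^TD\psi=\Sigma$ and $\sum\psi^TL\psi\le2(\bar d+2)\Sigma/\ell$. Hence $\mu_s(w)\le2(\bar d+2)/\ell$ for all $\G$ and $w$, and $\mu_\infty=0$.
\end{proof}

For a bounded-degree family, then, every error requirement above $2\kappa_*^2b^2\mu_\infty$ is met by Protocol~\ref{prot} with one radius for all network sizes. No requirement below this value can be met across the family with any fixed radius, even by a coordinator. The next result shows the role of $\lambda_2$ directly.

\begin{corollary}[Expanders]\label{cor:exp}
Let $w$ be weights for which $\sum_{i\in B(j,R)}\pi_i\le\frac12$ for all $j$, and let $d_{max}=\max_id_i$. Then
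$e_R^*(\G)\ge\sigma^2\lambda_2(L)/(2d_{max})$. This bound holds even if the distant agents do not collude.
\end{corollary}
\begin{proof}
The second eigenvalue of $\Ln$ is at least $\lambda_2(L)/d_{max}$. Hence
\[
\sum_{i,j}\pi_i\pi_j\|X_i-X_j\|^2\le\frac{d_{max}}{\lambda_2(L)}\max_{(i,j)\in E}\|X_i-X_j\|^2 .
\]
Pairs at distance above $R$ carry at least half the mass on the left. Each has $\liminf\|X_i-X_j\|^2\ge\sigma^2$ by Lemma~\ref{lem:mse}. Now use \eqref{eq:edge}.
\end{proof}

\begin{corollary}[Regular Graphs]\label{cor:reg}
For any family of connected $d$-regular graphs with $d\ge3$ and unbounded girth, the limit in Theorem~\ref{thm:floor} is
$2\sigma^2\big(1-2\sqrt{d-1}/d\big)$.
\end{corollary}
\begin{proof}
If the girth exceeds $2r+1$, every ball of radius $r$ induces a tree, whose adjacency eigenvalues are at most $2\sqrt{d-1}$. Unit weights then give $\mu_r\ge1-2\sqrt{d-1}/d$.

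For the reverse bound, let $(s_l)_{l=0}^r$ be the unit vector proportional to $\sin\frac{(l+1)\pi}{r+2}$. Start a non-backtracking random walk at $i$, give it length $l$ with probability $s_l^2$, and let $y_{ci}$ be the probability that it ends at $c$. On the infinite $d$-regular tree, whose spheres have sizes $n_0=1$ and $n_l=d(d-1)^{l-1}$, adjacent nodes satisfy
\[
\sum_c\sqrt{y_{ci}y_{cj}}=\sum_{l=0}^{r-1}\frac{2(d-1)^ls_ls_{l+1}}{\sqrt{n_ln_{l+1}}}\ge\frac{2\sqrt{d-1}}d\cos\frac\pi{r+2}.
\]
The tree covers every connected $d$-regular graph. Projecting to that graph merges endpoints, which can only increase the left side, by the Cauchy--Schwarz inequality. Apply Lemma~\ref{lem:dual}(b) to $\psi_c(i)=\sqrt{y_{ci}}$ and let $r\to\infty$.
\end{proof}

\begin{corollary}[Line and Cycle Graphs]\label{cor:line}
On a line or cycle of diameter greater than $R$,
\[
\frac{\sigma^2}{(R+1)^2}\le e_R^*\le\ed_R\le\frac{\pi^2\sigma^2}{(R+1)^2}.
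\]
\end{corollary}
\begin{proof}
The lower bound is in Lemma~\ref{lem:geo}. Let $r=\lfloor R/2\rfloor$, and apply Lemma~\ref{lem:dual}(b) to all translates of the window $(r+1)^{-1/2}\sin\frac{\pi l}{2r+2}$, $1\le l\le2r+1$, restricted to the graph. This gives $\mu_r\le1-\cos\frac\pi{2r+2}\le\frac{\pi^2}{2(R+1)^2}$.
\end{proof}

The same order holds for many spatial networks. For $\beta\ge1$, call $\G$ \emph{$\beta$-decomposable} if for every $r\ge1$ there is a random partition of $V$ into sets of diameter at most $r$ in $\G$, such that each ball $B(i,r/\beta)$ lies within one set with probability at least $\frac12$. Graphs that exclude a fixed minor have this property with $\beta$ depending only on that minor \cite{kpr,rao}. In particular, planar graphs have it with an absolute $\beta$. Doubling graphs have it with $\beta$ depending only on the doubling constant \cite{gkl}.

\begin{corollary}[Planar and Doubling Graphs]\label{cor:planar}
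If $\G$ is $\beta$-decomposable, then $\mu_r(\G)\le8\beta^2/(r+1)^2$. If its diameter also exceeds $R$, then
\[
\frac{\sigma^2}{(R+1)^2}\le e_R^*\le\ed_R\le\frac{64\beta^2\sigma^2}{(R+1)^2}.
\]
\end{corollary}
\begin{proof}
The bound on $\mu_0$ is trivial. For $r\ge1$ and each set $S$ of the partition, let $\psi_S(i)=\min\{\dist(i,V\setminus S),r/\beta\}$. Then $\sum_S(\psi_S(i)-\psi_S(j))^2\le2$ on edges, and $\E\sum_S\psi_S(i)^2\ge r^2/(2\beta^2)$. Weight each function by the square root of its partition's probability and rescale. Lemma~\ref{lem:dual}(b) gives $\mu_r\le2\beta^2/r^2\le8\beta^2/(r+1)^2$. The rest follows from Lemmas~\ref{lem:geo} and~\ref{lem:prot}.
\end{proof}

Table~\ref{tab} collects these results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
Network & Optimal $\el/\sigma^2$\\\hline
Any graph, all links public, no coordinator & $2$\\\hline
Line or cycle of diameter above $R$ & between $(R+1)^{-2}$ and $\pi^2(R+1)^{-2}$\\\hline
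Planar graph of diameter above $R$ & $\Theta((R+1)^{-2})$\\\hline
$3$-regular family of unbounded girth, worst case as $R\to\infty$ & $2-4\sqrt2/3\approx0.114$\\\hline
$4$-regular family of unbounded girth, worst case as $R\to\infty$ & $2-\sqrt3\approx0.268$\\\hline
\end{tabular}
\caption{The cost of location privacy. Square grids and $4$-regular graphs of large girth have the same maximum degree, but only on the grids does the error vanish as $R$ grows, uniformly in $N$.}
\label{tab}
\end{table}

\section{Privacy That Grows with Distance}
An agent may not fully trust even its neighbors. It can instead ask for some privacy from everyone and more from those farther away. On decomposable networks, we determine the cost of any such requirement up to a constant.

\begin{theorem}\label{thm:multi}
Fix $b_0,\dots,b_M>0$. For each $m\in\{0,\dots,M\}$, require a scheme to be $(2^m-1)$-private with adjacency parameter $b_m$. Let $\Gamma=\kappa_*^2\sum_{m=0}^M4^{-m}b_m^2$.
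\begin{enumerate}[(a)]
\item If $\G$ has diameter at least $2^{M+1}$, then every such scheme has $\el\ge\Gamma$.
\item If $\G$ is $\beta$-decomposable, then a distributed protocol meets all the requirements with $\el\le64\beta^2\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), label the nodes of a shortest path $0,\dots,2^{M+1}$. For $0\le m\le M+1$, divide the path into consecutive segments of length $2^m$. Let $P_m$ be the average of $4^{-m}\|X_i-X_{i'}\|^2$ over the endpoints $i,i'$ of these segments. By the parallelogram law, $P_m-P_{m+1}$ is the average of
\[
4^{-m}\Big\|X_j-\tfrac12\big(X_{j-2^m}+X_{j+2^m}\big)\Big\|^2
\]
over the midpoints $j$ of the segments of length $2^{m+1}$. Both nodes $j\pm2^m$ lie outside $B(j,2^m-1)$. Lemma~\ref{lem:mse} therefore gives $\liminf_T(P_m-P_{m+1})\ge4^{-m}\kappa_*^2b_m^2$. Sum over $m$, and use $P_{M+1}\ge0$ and $\limsup_TP_0\le\el$.

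For (b), add $M+1$ independent fields in step iii of Protocol~\ref{prot}. Field $m$ has amplitude $\kappa_*b_m$ and radius $r_m=\lfloor(2^m-1)/2\rfloor$. After conditioning on the other fields, the proof of Lemma~\ref{lem:prot} gives requirement $m$. The variances add, so $\el\le\sum_m2\kappa_*^2b_m^2\mu_{r_m}$. Since $r_m+1\ge2^{m-1}$, Corollary~\ref{cor:planar} completes the proof.
\end{proof}

\begin{remark}
Take $b_m=2^mb/(m+1)$ on a planar network. The error is $O(\kappa_*^2b^2)$ for all $M$, which is the order that Lemma~\ref{lem:geo} already requires for hiding from neighbors. Protection can thus grow almost linearly with distance at a constant-factor cost. Exactly linear growth, $b_m=2^mb$, costs at least $(M+1)\kappa_*^2b^2$ when the diameter is at least $2^{M+1}$.
\end{remark}

\section{Conclusions}
We studied formation control in which the agents' closed-loop positions must stay hidden. The optimal link error is the Gaussian mechanism's variance times a graph quantity. For bounded-degree families, its limit for large $R$ is given exactly by local connectivity, is achieved without a coordinator, and vanishes precisely for hereditarily hyperfinite families. We have not determined $\ed_R$ exactly for fixed $R\ge1$, nor whether the radius $O(R^2)$ in Theorem~\ref{thm:main} can be reduced to $O(R)$. Protocol~\ref{prot} also keeps the agents moving, and the tradeoff under bounded inputs remains open.

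\end{document}
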